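# On the Memory Threshold of Meta-Reinforcement Learning with Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau Envelope Meta-Reinforcement Learning (MEMRL) trains a meta-policy while holding only a few $d$-dimensional vectors. Its analysis requires the regularization parameter $\lambda$ to exceed the smoothness constant $\ell$ of the task values. We show that $\lambda=\ell$ is the exact limit of linear memory, for all algorithms. When $\lambda\ge\ell$, an $\varepsilon$-stationary point for $n$ tasks can be found with polynomially many queries and memory for a constant number of policies. For every $\lambda<\ell$, with $\varepsilon$ polynomially small in $1/n$, any randomized algorithm needs $\Omega(nd\log(1/\varepsilon))$ bits or $\varepsilon^{-\Omega(d)}$ queries in the worst case. Both bounds are tight: the first is the cost of storing every personalized policy, and the second is the cost of exhaustive search. A slightly weaker bound holds for uniformly distributed tasks. The lower bounds allow exact derivatives of all orders, and they are realized by one-step MDPs.

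## I. Introduction

Meta-Reinforcement Learning (MRL) seeks one meta-policy from which an agent can adapt to many tasks. Methods such as MAML [2] differentiate through the adaptation, which brings in second-order information. Toghani, Perez-Salazar, and Uribe [1] avoid this by defining adaptation as a proximal step. Their algorithm, MEMRL, adapts to each sampled task, moves the meta-policy toward the average of the adapted policies, and then discards them. They present the resulting reduction of memory and arithmetic, from $O(d^2)$ to $O(d)$, as their main contribution.

The analysis in [1] assumes that $\lambda$ exceeds a smoothness bound for the value functions. This is restrictive, because a large $\lambda$ keeps every adapted policy close to the meta-policy. The experiment in [1] uses $\lambda=2$, while the smoothness bound carries the factor $(1-\gamma)^{-2}=10^4$. The assumption can be dropped if one stores a policy for every task. It is therefore natural to ask whether some algorithm drops it and keeps linear memory.

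We prove that no efficient algorithm does. For fixed $\ell/\lambda$ and $\varepsilon$ polynomially small in $1/n$, the worst-case costs are as follows, where $c$ and $C$ are positive constants.

| Regularization | Bits of memory | Queries |
|---|---|---|
| $\lambda\ge\ell$ | $Cd\log(1/\varepsilon)$ | $O(n\varepsilon^{-4})$ |
| $\lambda<\ell$ | $Cnd\log(1/\varepsilon)$ | $O(n\varepsilon^{-4})$ |
| $\lambda<\ell$ | from $Cd\log(1/\varepsilon)$ to $cnd\log(1/\varepsilon)$ | $\varepsilon^{-\Theta(d)}$ |

Our contributions are the following.

- We prove the lower bound in the last row for every $\lambda<\ell$. It applies to arbitrary randomized algorithms, which may revisit tasks at will.
- For uniformly distributed tasks, we show that $\Omega(nd/\log n)$ bits or $2^{\Omega(d/\log n)}$ queries are needed. With $n=d$, the nearly quadratic memory that MEMRL was designed to avoid becomes necessary.
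- We give the matching upper bounds, which are elementary. They include the boundary case $\lambda=\ell$.

Section II describes the model, earlier work, and the algorithms. Section III proves the upper bounds, Section IV proves the lower bound, and Section V concludes.

## II. Problem Setup & Algorithm

We first define the problem and the memory model. We then review related work and describe four variants of MEMRL.

### A. Meta-Reinforcement Learning with Bounded Memory

Consider $n$ Markov Decision Processes (MDPs) with known probabilities $p_i>0$. Let $J_i(\theta)$ be the expected return of the policy $\pi_i(\cdot|\cdot;\theta)$, where $\theta\in\mathbb R^d$. The objective of [1] is
$$V(w)=\sum_i p_i\max_\theta F_i(\theta,w),\qquad F_i(\theta,w)=J_i(\theta)-\frac\lambda2\|\theta-w\|^2 .$$
The policies in [1] satisfy
$$\|\nabla\log\pi_i\|\le G,\qquad \|\nabla^2\log\pi_i\|\le L. \tag{1}$$
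Suppose that rewards lie in $[0,R]$, the horizon is $H$, and the discount factor is $\gamma$. By [1, Lemma 1], stochastic policy gradients then have norm at most $\hat G=GR/(1-\gamma)^2$, and $\|\nabla^2J_i\|\le\hat L=(HG^2+L)R/(1-\gamma)^2$. The analysis in [1] assumes $\lambda>\hat L$ and uses $\hat L$ only as a smoothness bound. We work with such a bound directly.

**Assumption 1 (Value Functions).** Each $J_i$ is twice differentiable, takes values in $[0,1]$, and satisfies $\|\nabla^2J_i\|\le\ell$.

Rescaling the parameters by $\sqrt\lambda$, **we set $\lambda=1$ from now on**. The threshold is then $\ell=1$.

**Definition 1 (Stationarity).** A point $w$ is *$\varepsilon$-stationary* if there exist $\theta_1,\dots,\theta_n$ such that
$$\|\nabla J_i(\theta_i)-(\theta_i-w)\|\le\varepsilon\quad\text{for all } i, \tag{2}$$
$$\Big\|\sum_ip_i(\theta_i-w)\Big\|\le\varepsilon. \tag{3}$$

Condition (2) is the inner stopping rule of MEMRL with exact gradients, and (3) says that its outer update is small. When $\ell<1$, these conditions give $\|\nabla V(w)\|\le\varepsilon+\varepsilon/(1-\ell)$. Conversely, for every $\ell$, a point at which $\nabla V$ exists and has norm at most $\varepsilon$ is $\varepsilon$-stationary. An algorithm has to output only $w$.

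**Definition 2 (Memory Model).** An *$(S,Q)$-algorithm* makes $Q$ queries and keeps an $S$-bit state between them. A query $(i,\theta)$ returns the value and all existing derivatives of $J_i$ at $\theta$. Each query and the final output are functions of the current state. The next state is a function of the current state and the answer. These functions are otherwise arbitrary, and may also depend on the query counter and on an unlimited random string.

**Related Works:** Other analyses of Moreau envelope objectives [3], [4] also work with strongly convex inner problems. Grazzi, Pontil, and Salzo [5] note that storing inner solutions is costly in meta-learning. They show that it is unnecessary for optimal sample complexity when the inner problem is a contraction. Pillutla et al. [6] treat nonconvex personal parameters and store them. Our lower bound shows that such storage cannot be avoided in general.

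Definition 2 follows Woodworth and Srebro [7]. For nonsmooth convex optimization, limited memory is known to cost polynomial factors in queries [8]–[11]. Stronger tradeoffs hold for feasibility problems with separation oracles [12], [13], and an exponential one holds for parity learning from a stream [14]. These results do not concern smooth stationarity. For a single smooth function, gradient ascent is efficient with memory comparable to the size of its output.

The closest lower bound in spirit is due to Chen, Papadimitriou, and Peng [15]. They show that one-pass continual PAC learning needs memory linear in the number of tasks, and that logarithmically many passes remove this need for improper learners. Our bound survives exponentially many visits to each task. We know of no earlier memory lower bound for the Moreau envelope problem in the literature.

Our proof borrows three ideas. Hiding a path in a continuous function goes back to Hirsch, Papadimitriou, and Vavasis [16]. Carmon et al. [17] use gates whose derivatives have a common sign to exclude unwanted stationary points. The counting step adapts pebbling arguments [18] and their random-oracle versions [19], [20]. What we add is a potential that forces the pebbling and has no false stationary points, together with its realization by bounded tasks at every $\ell>1$.

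### B. MEMRL with Four Inner Solvers

Algorithm 1 is MEMRL with full task batches and unit meta stepsize. Its variants differ in what they remember.

> **Algorithm 1.** Set $w^0=\theta_i^{-1}=0$. For $t=0,1,\dots$:
>
> 1. For each task in turn, compute $\theta_i^t$ by applying one of these solvers to $F_i(\cdot,w^t)$, and add $p_i\theta_i^t$ to a running sum.
>    - (a) *Cold start:* gradient ascent from $w^t$.
>    - (b) *Warm start:* gradient ascent from the stored $\theta_i^{t-1}$.
>    - (c) *Search:* exhaustive search around $w^t$.
>    - (d) *Replay:* as in (b), but recompute $\theta_i^{t-1}$ from the stored $w^0,\dots,w^{t-1}$.
> 2. Let $w^{t+1}$ be the sum. If $\|w^{t+1}-w^t\|\le3\varepsilon/4$, output $w^t$.

## III. Convergence Result

In this section, $\varepsilon\le1/2$ and constants may depend on $\ell$.

**Theorem 1 (Upper Bounds).** *Let Assumption 1 hold. Algorithm 1 outputs an $\varepsilon$-stationary point with the following costs.*

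| Solver | Condition | $S$ | $Q$ |
|---|---|---|---|
| (a) | $\ell\le1$ | $O(d\log(n/\varepsilon))$ | $O(n\varepsilon^{-4})$ |
| (b) | any $\ell$ | $O(nd\log(1/\varepsilon))$ | $O(n\varepsilon^{-4})$ |
| (c) | any $\ell$ | $O(d\log(n/\varepsilon))$ | $n\varepsilon^{-O(d)}$ |
| (d) | any $\ell$ | $O(d\varepsilon^{-2}\log(n/\varepsilon))$ | $O(n\varepsilon^{-6})$ |

**Proof of Theorem 1.** We show below that each solver achieves
$$\|\nabla_\theta F_i(\theta_i^t,w^t)\|\le\varepsilon,\qquad F_i(\theta_i^t,w^t)\ge F_i(\theta_i^{t-1},w^t)-\varepsilon^2/16. \tag{4}$$
Round each partial sum to accuracy $\varepsilon/(4n)$, so that $w^{t+1}$ is within $\varepsilon/4$ of $\bar\theta=\sum_ip_i\theta_i^t$. If the algorithm stops, then (2) and (3) hold. Otherwise, replacing $w^t$ by $w^{t+1}$ increases $\sum_ip_iF_i$ by
$$\tfrac12\|\bar\theta-w^t\|^2-\tfrac12\|\bar\theta-w^{t+1}\|^2\ge 3\varepsilon^2/32 .$$
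This sum is initially nonnegative and never exceeds $1$, so there are $O(\varepsilon^{-2})$ rounds.

Assumption 1 implies $\|\nabla J_i\|\le\sqrt{2\ell}$. Hence $\|\theta_i^t-w^t\|$ and $\|w^{t+1}-w^t\|$ are $O(1)$, and all iterates have norm $O(\varepsilon^{-2})$. Using a net, such a vector can be stored to accuracy $e\le1$ in $O(d\log(1/(e\varepsilon)))$ bits. It remains to establish (4).

(a) The function $F_i(\cdot,w^t)$ is concave and $2$-smooth, with a maximizer within $\sqrt2$ of $w^t$. Thus $O(\varepsilon^{-2})$ steps of size $1/2$ bring the optimality gap below $\varepsilon^2/32$. The step map is nonexpansive, so rounding each iterate to accuracy $c\varepsilon^4$ keeps the gap below $\varepsilon^2/16$. This gives both parts of (4).

(b) Take steps of size $1/(1+\ell)$, rounded to accuracy $c\varepsilon$, until the gradient has norm at most $\varepsilon/2$. Each step gains $\Omega(\varepsilon^2)$, and the initial value is at least $-O(1)$. Hence $O(\varepsilon^{-2})$ steps suffice.

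(c) Take the best point of a $c\varepsilon$-net of the ball of radius $\sqrt2$ around $w^t$, comparing values to accuracy $c\varepsilon^2$. Its optimality gap is $O(c\varepsilon^2)$, which gives (4) for small $c$.

(d) Replay reproduces the iterates of (b), with $O(\varepsilon^{-2})$ times as many queries. ∎

In (a) and (b), gradient errors of size $c\varepsilon^4$ have the same effect as rounding. Under (1), Chebyshev's inequality and a union bound therefore let us replace each query by $\mathrm{poly}(n,\hat G,1/\varepsilon)$ trajectories, with success probability at least $0.9$. Averaging them takes one more stored vector.

## IV. Lower Bound Result

We construct the hard tasks, prove four lemmas about them, and then state the main theorem.

In the construction, part of the meta-parameter holds a *clock* and a *message*, and the message walks along a hidden path. A task shows its portion of the path only when its own parameter sits at a hidden *key*. Reaching key $j$ requires keys $1,\dots,j-1$, so recovering a forgotten key occupies memory too. A task that lacks a key it should have collected pushes the clock backward. As a result, all stationary points lie at the end of the path.

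Fix an integer $m\ge1$, an even integer $k\ge2$, a number $\delta\in(0,1]$, and a radius $r\in(0,r_0]$. All constants in this section are absolute, and $r_0$ is chosen small enough after the constants in the $O(\cdot)$ bounds of the lemmas. Put
$$M=\big\lceil 2\log(2m)/\log(1/r)\big\rceil,\qquad\text{so that}\quad 4m^2\le r^{-M}\le4m^2/r .$$
On $\mathbb R^k$, norms and gradients refer to the normalized inner product $\langle u,v\rangle=\frac1k\sum_ju_jv_j$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### A. The Hidden Path

**Labels.** Draw independent uniform *labels* $a_{j,s}\in[-1,1]^k$ for $1\le s\le j\le m$. We call $j$ the row and $s$ the index of the label. Set $a_{j,0}=a_{j,j+1}=0$. The $j$-th *key* is $a_j:=a_{j,j}$.

For $0\le i\le j$, the *edge* $(j,i)$ runs from $a_{j,i}$ to $a_{j,i+1}$ and has *owner* $i$. Omit the edge $(m,m)$, and number the others lexicographically by $t=0,\dots,N-1$. They form a walk from $0$ to $a_m$ with $N\le2m^2$ edges. Consecutive edges have different owners.

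**Schedule.** The path $P(\tau)$ traverses edge $t$ in two stages, each interpolated by $\psi$. The first $k/2$ coordinates move during $[6t,6t+1]$, and the others move during $[6t+1,6t+2]$. At all other times, $P$ rests. In particular, $P=0$ for $\tau\le0$ and $P=a_m$ for $\tau\ge6N-4$.

Give edge $t$ the window $\psi(\tau-6t+1)-\psi(\tau-6t-5)$. For $t=0$, replace the first term by $1$, and for $t=N-1$, replace the second by $0$. On the support of this window, $P$ lies on edge $t$. Let $\omega_i$ be the sum of the windows of the edges owned by $i$. These windows have disjoint supports, and $\sum_{i=0}^{m-1}\omega_i=1$.

For $1\le i<m$, let $\tau_i=6t+3$, where $t$ is the number of the edge $(i,i-1)$. Let $\tau_0=-2$. Define
$$D_i(\tau)=\int_{-\infty}^\tau\psi(u-\tau_i)\,du\quad(i\ge0),$$
$$\chi_0(\tau)=1-\psi(\tau+1),\qquad \chi_i(\tau)=\psi(\tau-\tau_i+1)-\psi(\tau-\tau_i-1)\quad(i\ge1).$$
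For $i\ge1$, we will use the following facts:

- $P=a_i$ on the support of $\chi_i$;
- $\chi_i$ is nondecreasing up to time $\tau_i+1$ and equals $1$ on $[\tau_i,\tau_i+1]$;
- $\omega_i=0$ up to time $\tau_i+2$.

**Wells.** For $z\in\mathbb R^k$ and $u\in[0,1]$, let
$$b(z)=1-\psi(\|z\|^2/r^2-1),\qquad q(z)=26-\|z\|^2,$$
$$E(z)=q(z)\big(1-b(z/2)\big),\qquad U(z,u)=q(z)\,b(z/2)+uE(z).$$
We only use $\|z\|\le5$. There, $U$ is nonnegative, nonincreasing in $\|z\|$, and nondecreasing in $u$. We have $b(z)=1$ for $\|z\|\le r$ and $b(z)=0$ for $\|z\|\ge\sqrt2r$. Hence $E(z)=0$ for $\|z\|\le2r$, and
$$\nabla_zU(z,u)=-2z\quad\text{if }\|z\|\le2r\text{ or }u=1. \tag{5}$$

**Potentials.** The shared variables are the clock $\tau\in[-24N,24N]$ and the message $y\in[-4,4]^k$. Each owner $i\ge1$ also has private variables $x_i^0,\dots,x_i^M\in[-4,4]^k$. Write $z=y-P(\tau)$ and $z_i^l=x_i^l-a_i$. With $K=C_1m^2$ for a large constant $C_1$, define
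$$T=U(z,\chi_0)+2D_0\,b(z),\qquad \phi_0=\tau-2D_0+\omega_0T,$$
and, for $1\le i<m$,
$$\begin{aligned}\phi_i={}&\omega_i\,b(z_i^M)\,T+KD_i\big(b(z_i^M)-1\big)+U\big(z_i^0,\chi_i\,b(y-a_i)\big)\\&+\sum_{l=1}^Mr^{-2l}\Big[U\big(z_i^l,b(z_i^{l-1})\big)+U\big(z_i^{l-1},b(z_i^l)\big)\Big].\end{aligned} \tag{6}$$
The last sum copies the key through increasing scales. This is what lets us handle uniformly distributed tasks.

Let $\Phi=\sum_i\phi_i$. We call $(\tau,y,x)$ an *equilibrium* if, for all $|\tau'|\le6N$, all $a\in[-1,1]^k$, and all $i,l$,
$$\partial_\tau\Phi\cdot(\tau'-\tau)\le 1/4, \tag{7}$$
$$\langle\nabla_y\Phi,a-y\rangle\le r^2, \tag{8}$$
$$\langle\nabla_{x_i^l}\phi_i,a-x_i^l\rangle\le r^{2-2l}. \tag{9}$$

**Lemma 1 (No False Equilibria).** *For every choice of labels, every equilibrium satisfies $\|y-a_m\|<r$.*

**Proof of Lemma 1.** *Step 1: each key is present or absent.* Every term of (6) is nonincreasing in $\|z_i^l\|$, so it contributes nonnegatively to (9) with $a=a_i$. By (5), we obtain $2\|z_i^l\|^2\le r^2$ in each of these cases:

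- $\|z_i^l\|\le2r$;
- a neighbor $z_i^{l\pm1}$ has norm at most $r$;
- $l=0$ and $\chi_i\,b(y-a_i)=1$.

Thus either all $\|z_i^l\|<r$, and we call key $i$ *present*, or all $\|z_i^l\|>2r$, and we call it *absent*. The key is present whenever $\chi_i\,b(y-a_i)=1$.

Freeze $x$, let $A$ be the set of absent keys, and put $\bar\omega=1-\sum_{i\in A}\omega_i$. Up to a constant,
$$\Phi=\tau-2D_0+\bar\omega T+\sum_{i\in A}\big[\chi_i\,b(y-a_i)E(z_i^0)-KD_i\big]. \tag{10}$$
Differentiating gives
$$\begin{aligned}\partial_\tau\Phi={}&1-2D_0'+\bar\omega'T+\bar\omega\big[\chi_0'E(z)+2D_0'b(z)\big]\\&+\sum_{i\in A}\big[\chi_i'\,b(y-a_i)E(z_i^0)-KD_i'\big]-\langle\bar\omega\nabla_yT,P'\rangle .\end{aligned} \tag{11}$$

*Step 2: the last term of (11) is small.* Since $P=a_i$ on the support of $\chi_i$, every term of (10) is, for fixed $\tau$, a nonincreasing function of $\|z\|$. The vector $\bar\omega\nabla_yT$ is a nonpositive multiple of $z$. Hence (8) with $a=P(\tau)$ gives $\|\bar\omega\nabla_yT\|\,\|z\|\le r^2$. If $\|z\|<r$, we also have $\nabla_yT=-2z$. In all cases $\|\bar\omega\nabla_yT\|\le2r$. As $\|P'\|=O(1)$, the last term of (11) has absolute value at most $1/4$.

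*Step 3: no key is overdue.* Suppose that $\tau\ge\tau_i+1$ for some $i\in A$, so that $D_i'=1$. We have $T=O(m^2)$ and $\bar\omega'=O(1)$, and the functions $\chi_j$ have disjoint supports. Therefore (11) gives $\partial_\tau\Phi\le O(m^2)-K\le-1$. This contradicts (7) with $\tau'=-2$.

Hence $\tau<\tau_i+1$ for all $i\in A$. It follows that $\bar\omega=1$ near $\tau$, and that $\chi_i'(\tau)\ge0$ for $i\in A$.

*Step 4: the message is on the path.* Suppose that $\|z\|\ge r$. By (5) and (8), this forces $\|z\|>2r$ and $\chi_0<1$. Then $\tau>-1$, $D_0'=1$, $b(z)=0$, and $\chi_i'\,b(y-a_i)=0$ for $i\ge1$. Since $\chi_0'\le0$, (11) gives $\partial_\tau\Phi\le-3/4$. This again contradicts (7) with $\tau'=-2$.

*Step 5: the clock is at the end.* We now know that $\|z\|<r$. If $\tau\in[\tau_i,\tau_i+1]$, then $\chi_i\,b(y-a_i)=1$ and key $i$ is present. So every $i\in A$ has $\tau<\tau_i$ and $D_i'=0$. Since $b(z)=1$ and $E(z)=0$, (11) gives $\partial_\tau\Phi\ge3/4$. By (7) with $\tau'=6N$, we get $\tau\ge6N-1/3$, and so $P(\tau)=a_m$. ∎

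### B. Realization by Bounded Tasks

Conditions (7)–(9) describe maximization over a box. Our problem is unconstrained and its value functions are bounded, so we cannot impose the box by a growing penalty. We use periodic tasks instead, arranged so that every stationary point encodes an equilibrium.

Fix a smooth $20$-periodic *readout* $\rho$ with $\rho(u)=u$ on $[-3,3]$, $|\rho|\le4$, and $|\rho'|\le1$. Scalar functions act on vectors coordinatewise. We call $h$ a *wall force at* $\xi$ if each coordinate $j$ satisfies one of the following:

- $|h_j|\ge1/2$;
- $\xi_j\in[-3,3]+20\mathbb Z$, and $h_j\,(a-\rho(\xi_j))\le0$ for all $a\in[-1,1]$.

**Lemma 2 (Walls).** *In any dimension, with the normalized inner product, let $h$ be a wall force at $\xi$. Suppose that $\|\alpha\rho'(\xi)\Gamma-h\|\le e$, where $\alpha>0$ and the product is coordinatewise. Then every $a$ with coordinates in $[-1,1]$ satisfies*
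$$\langle\Gamma,a-\rho(\xi)\rangle\le5e/\alpha+10\|\Gamma\|\,(\alpha\|\Gamma\|+e).$$

**Proof of Lemma 2.** The indicator of the coordinates with $|h_j|\ge1/2$ has norm at most $2\|h\|\le2(\alpha\|\Gamma\|+e)$. Since $|a_j-\rho(\xi_j)|\le5$, Cauchy–Schwarz bounds their contribution by the second term. On the other coordinates $\rho'=1$. Writing $\Gamma=h/\alpha+(\alpha\Gamma-h)/\alpha$ there bounds their contribution by $5e/\alpha$. ∎

**Coordinates.** Let $d\ge1+(M+2)k$. Split $\theta$ into a one-dimensional clock block, a message block of dimension $k$, and private blocks $l=0,\dots,M$ of dimension $k$. The first two blocks are *shared*. Any remaining coordinates are unused.

Each block has a scale, chosen below. A block of dimension $k'$ and scale $\sigma'$ is written as $\sigma'\xi/\sqrt{k'}$, so its Euclidean norm is $\sigma'\|\xi\|$. We read $\tau=6N\rho(\xi)$, $y=\rho(\xi)$, and $x^l=\rho(\xi)$ from the respective blocks. Let $\tilde\phi_i$ denote $\phi_i$ as a function of these rescaled coordinates.

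The $k$-dimensional blocks enter $\tilde\phi_i$ only through squared distances such as $\|\rho(\xi)-a_i\|^2$, whose gradients and Hessians in $\xi$ are $O(1)$. Each differentiation of $b$ costs a factor $O(r^{-2})$. The first two terms of (6) have size $O(m^4)=O(r^{-2M})$. Consequently,
$$\|\nabla_{x_i^l}\phi_i\|=O(r^{-2l-4}),\qquad \|\nabla_{\xi^l}\nabla_{\xi^{l'}}\tilde\phi_i\|=O\big(r^{-2\min(l,l')-6}\big), \tag{12}$$
and the second quantity vanishes when $|l-l'|>1$.

For the same reasons, there is a number $\Lambda=(2m/r)^{C_2}\ge r^{-M}$ that bounds $\|\nabla_y\Phi\|$, $6N|\partial_\tau\Phi|$, and $\sum_i\sup\|\nabla^j\tilde\phi_i\|$ for $j=0,1,2$. Set
$$\mu=\delta r^{11},\qquad\zeta=\mu/\Lambda^2,\qquad\sigma=\delta r,\qquad\sigma_l=\sigma r^{-l}/\Lambda .$$
The shared blocks have scale $\sigma$, and private block $l$ has scale $\sigma_l$. Note that $\zeta\sigma^2=\mu r^{2l}\sigma_l^2$.

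**Profiles.** Let $g$ be smooth, odd, and periodic. To put the *profile* $g$ on a block of dimension $k'$ and scale $\sigma'$ means to add
$$\frac{\sigma'^2}{k'}\sum_j\int_0^{\xi_j}g(u)\,du$$
to the value function. This term is periodic. Its Hessian in $\theta$ is $\operatorname{diag}(g'(\xi))$, and its gradient, in the rescaled units of the block, is $g(\xi)$.

We need three kinds of profiles.

*(i) A private profile.* Let $g$ be $20$-periodic, with $g(u)=u$ on $[-1,1]$, $|g|\le2$, and $|g'|\le1$. The function $u-g(u)$ is nondecreasing, vanishes on $[-1,1]$, and has absolute value at least $1$ when $|u|\ge3$. Hence
$$\xi-v^\circ-g(\xi)\ \text{ is a wall force at }\xi\text{ for every }v^\circ\in(20\mathbb Z)^k. \tag{13}$$

*(ii) A profile with a prescribed response.* Let $f_0$ be smooth, odd, and periodic, with $|f_0'|\le1/3$. The equation $g_0(v+f_0(v))=f_0(v)$ defines a profile with $|g_0'|\le1/2$. We say that it has *response* $f_0$. Substituting $\xi=v'+f_0(v')$ shows that
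$$\|g_0(\xi)-(\xi-v)\|\le e\quad\Longrightarrow\quad\|\xi-v-f_0(v)\|\le2e. \tag{14}$$

*(iii) A shared profile.* Let $\beta=1+1/\delta$, and let $\Pi$ be the least multiple of $20$ that is at least $20/\delta$. Choose smooth, odd, $2\Pi$-periodic functions $\varphi$ and $f$, with $|\varphi'|\le1+\delta$ and $|f'|\le\beta$, such that:

- $\varphi(u)=(1+\delta)u$ on $[0,3/\delta]$, and $1/2\le\varphi\le7/\delta$ on $[3/\delta,\Pi-2]$;
- $0\le\varphi\le1$ on $[\Pi-2,\Pi-1]$, and $\varphi=0$ on $[\Pi-1,\Pi]$;
- $f(v)=\beta v$ on $[0,1]$, $0\le f(v)\le\beta\min(v,2)$ on $[1,3]$, and $f=0$ on $[3,\Pi]$.

Put $W(u)=u-\varphi(u)$ and $Z(u)=\varphi(u)+f(W(u))$. We claim that
$$-Z(u)\ \text{ is a wall force at }W(u). \tag{15}$$
By oddness and periodicity, it suffices to check scalars $u\in[0,\Pi]$.

- If $u\le3/\delta$, then $W=-\delta u\in[-3,0]$ and $Z=\beta|W|-f(|W|)\ge0$. Moreover, $Z=0$ unless $W<-1$.
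- If $3/\delta\le u\le\Pi-2$, then $W\in[-4/\delta,\Pi]$. When $W\notin[-3,0]$, we have $f(W)\ge0$, so $Z\ge1/2$. When $W\in[-3,0]$, we have $\varphi(u)\ge3/\delta+|W|$ and $|f(W)|\le2/\delta+|W|$, so $Z\ge1$.
- If $u\ge\Pi-2$, then $W-\Pi\in[-3,0]$ and $Z=\varphi(u)\ge0$. Moreover, $Z=0$ unless $W-\Pi<-1$.

**Tasks.** Every value function is $1/2$ plus the terms listed below.

- There are $m$ *workers*, each of probability $\bar p$. Worker $i\in\{0,\dots,m-1\}$ has the term $\zeta\sigma^2\tilde\phi_i$ and the profile $g$ on every private block.
- There is one *frame* task, of probability $\bar p$. It has the profile $\varphi$ on both shared blocks.
- All remaining tasks are *anchors*, of total probability $p_A=1-(m+1)\bar p$. Their profiles have response $(\bar p/p_A)f$ on the shared blocks and response $\sin(\pi v/20)$ on the private blocks.

Only the workers depend on the labels. We assume
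$$(m+1)\bar p\le\delta r^{14},\qquad\varepsilon\le\bar p\,\sigma\zeta^2 . \tag{16}$$
The second condition follows from $\varepsilon\le\bar p\,\delta^3(r/2m)^{C_0}$ for a constant $C_0$. Let $\hat y(w)$ denote the readout of the message block of $w$.

**Lemma 3 (Properties of the Tasks).** *Under (16), all value functions are smooth, take values in $[1/4,3/4]$, and have Hessian norm at most $1+\delta$. Every $\varepsilon$-stationary point $w$ satisfies $\|\hat y(w)-a_m\|\le2r$.*

**Proof of Lemma 3.** *Regularity.* Both anchor responses have slope at most $1/3$, so the anchors are well defined and $1/2$-smooth. The frame is $(1+\delta)$-smooth.

The profiles of a worker contribute at most $1$ to its Hessian norm. Consider the Hessian of $\zeta\sigma^2\tilde\phi_i$ in $\theta$. By (12), its private part is block tridiagonal with blocks of norm $O(\mu r^{-6})$. The part involving shared blocks has norm $O(\zeta\sigma^2\Lambda/(\sigma\sigma_0))=O(\mu)$. The total is $O(\delta r^5)\le\delta$.

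The nonconstant terms of any value function have total size $O(\sigma^2/\delta^2)=O(r^2)$, which gives the stated range.

Now let $w$ and $(\theta_i)$ satisfy (2) and (3). In each block, write $v$ and $\xi_i$ for the rescaled coordinates of $w$ and $\theta_i$.

*Shared blocks.* Let $u$ be the block of the frame's parameter, and put $v^*=W(u)$. Condition (2) for the frame gives $\|v^*-v\|\le\varepsilon/\sigma$. For a worker, it gives
$$\xi_i-v=\zeta\nabla_\xi\tilde\phi_i+O(\varepsilon/\sigma),$$
so $\|\xi_i-v^*\|=O(\zeta\Lambda)$.

Define $(\tau,y)$ by reading the two blocks $v^*$, and define $x_i$ by reading the private blocks of worker $i$. Replacing each worker's shared blocks by $v^*$ changes the gradients $\nabla\tilde\phi_i$ by $O(\zeta\Lambda^2)=O(\mu)$ in total. We show that $(\tau,y,x)$ is an equilibrium.

Divide (3) by $\bar p\sigma$, and apply (14) to the anchors. Up to errors $O(\varepsilon/(\bar p\sigma))=O(\zeta^2)$, the frame contributes $\varphi(u)$ and the anchors contribute $f(v^*)$. Therefore
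$$\|\zeta\rho'(v^*)\Gamma+Z(u)\|=O(\zeta\mu).$$
Here $\Gamma=6N\partial_\tau\Phi$ in the clock block and $\Gamma=\nabla_y\Phi$ in the message block, both evaluated at $(\tau,y,x)$. By (15) and Lemma 2,
$$\langle\Gamma,a-\rho(v^*)\rangle\le O(\mu)+O(\zeta\Lambda^2)=O(\mu)\le r^2 .$$
This proves (7) and (8).

*Private blocks.* Fix $l$, and let $v^\circ$ be a point of $(20\mathbb Z)^k$ nearest to $v$. By (16), $\varepsilon/\sigma_l\le\mu^2$. By (2) and (12), $\|\xi_i-v\|=O(1)$ for the workers and the frame. Hence (3) and (14) yield
$$\|v-v^\circ\|\le10\,\|\sin(\pi v/20)\|=O\big((m+1)\bar p+\mu^2\big)=O(\mu r^3).$$
Let $\Gamma=r^{2l}\nabla_{x_i^l}\phi_i$, evaluated at $(\tau,y,x)$. Condition (2) for worker $i$, together with the replacement error above, gives
$$\big\|\mu\rho'(\xi_i)\Gamma-\big(\xi_i-v^\circ-g(\xi_i)\big)\big\|=O(\mu r^3+\mu^2)=O(\mu r^3).$$
Since $\|\Gamma\|=O(r^{-4})$, (13) and Lemma 2 show that
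$$\langle\Gamma,a-x_i^l\rangle\le O(r^3+\mu r^{-8})\le r^2.$$
This proves (9).

Lemma 1 now gives $\|y-a_m\|<r$. Finally, $\|\hat y(w)-y\|\le\varepsilon/\sigma\le r$. ∎

### C. Memory Needed to Find the Last Key

**Lemma 4 (Pebbling Bound).** *Let $k\ge M$, $1\le Q\le r^{-k/20}$, and $S\le\frac18mk\log_2(1/r)$. Over the random labels, the output of any $(S,Q)$-algorithm satisfies $\|\hat y(w)-a_m\|\le2r$ with probability less than $1/2$.*

**Proof of Lemma 4.** Fix the algorithm's random string.

*Step 1: simulating the oracle.* We answer queries by testing and revealing labels. Queries to the frame and the anchors need no labels. Consider a query to worker $i$ with readouts $(\tau,y,x^0,\dots,x^M)$.

If $i\ge1$, first perform a *key test*, which *probes* $a_i$. It passes if one of $y,x^0,\dots,x^M$ is within $3r$ of $a_i$. If it fails, then $\phi_i=-KD_i$ near the query point, and we can answer. If it passes, reveal $a_i$.

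At this stage, and also when $i=0$, only $\omega_iT$ can be unknown. If $\tau$ lies outside the support of $\omega_i$, this product vanishes nearby. Otherwise, $\tau$ identifies one edge $(j,i)$, whose endpoints determine the product nearby. There are three cases.

- If $j=i$, the endpoints are $a_i$ and $0$, which are known.
- If $i=0$, reveal $a_{j,1}$ for free.
- If $1\le i<j$, perform an *edge test*. The point $P(\tau)$ agrees with one endpoint on half of the coordinates, and $\tau$ determines the endpoint and the half. The test probes that endpoint. It passes if the difference between $y$ and the endpoint, with the other half set to zero, has norm at most $3r$. If it fails, then $T=0$ nearby. If it passes, reveal both endpoints.

In every case, the test outcomes and the labels revealed during the query determine the answer. After the output, append a final test, which probes $a_m$ and passes if $\|\hat y(w)-a_m\|\le3r$.

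A ball of normalized radius $r'$ occupies at most a fraction $(r'\sqrt{\pi e/2})^{k'}$ of $[-1,1]^{k'}$. Thus each test asks whether a single label lies in a set of probability at most
$$\vartheta=(M+2)(9r)^{k/2}.$$
Our hypotheses give $6Q\vartheta\le r^{k/4}$.

*Step 2: some suffix contains $m$ guesses.* List the tests and free revelations of a run in order. Within a suffix of this list, call a passed test a *guess* if the label it probes was not revealed earlier in that suffix. Say that the suffix has *level* $s$ if, in every row $j\ge s$, it guesses a label of index at least $s$.

Suppose that the final test passes and that the full list contains no guess. The suffix consisting of the final test has level $m$. We show that if some suffix has level $s\ge2$, then a suffix starting at the beginning of a query has level $s-1$.

Take the longest suffix of level $s$. It is not the full list, so some event precedes it. Prepending this event destroys level $s$. The event must therefore reveal a label of index at least $s$ in some row $j\ge s$. Since it concerns only that row, row $j$ is where the level condition fails.

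As $s\ge2$, the event is not a free revelation. It is thus a passed test, and it is a guess in the extended suffix because it comes first. The label it probes must have index below $s$, since otherwise row $j$ would not fail. The only test that probes an index below $s$ and reveals an index at least $s$ is the test of edge $(j,s-1)$ that probes $a_{j,s-1}$.

The query containing this test began with a passed key test on $a_{s-1}$. Start a new suffix at that key test. It guesses index $s-1$ in rows $s-1$ and $j$, and it keeps its guesses in all other rows numbered at least $s$. So it has level $s-1$.

By induction, some suffix that starts at a query or at the output has level $1$. It contains at least $m$ guesses.

*Step 3: counting states.* Fix a time and a memory state, and run the algorithm from there on random labels. Given the past events of this run, the next test is determined. The unrevealed labels remain independent, each uniform outside the sets of its failed tests.

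There are at most $2Q+1\le3Q$ tests, and $3Q\vartheta\le1/2$. Hence each test is a guess with conditional probability at most $2\vartheta$. The run therefore makes at least $s$ guesses with probability at most $(6Q\vartheta)^s$.

Apply this with $s=1$ to the full run. Apply it with $s=m$ to each of the $(Q+1)2^S$ pairs of a time and a state. By Step 2, the success probability is at most
$$r^{k/4}+(Q+1)\,2^S\,r^{mk/4}\le r^{k/4}+2r^{3k/40}<1/2. \qquad∎$$

We can now state the main result.

**Theorem 2 (Memory Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $\delta\in(0,1]$, $\ell\ge1+\delta$, and $0<\varepsilon\le(\delta/n)^C$. Say that an $(S,Q)$-algorithm succeeds for $p$ if, on every instance with task distribution $p$ that satisfies Assumption 1, it outputs an $\varepsilon$-stationary point with probability at least $1/2$.*

*(i) If $n\ge3$ and $d\ge7$, there is a distribution $p$ for which every successful algorithm satisfies*
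$$S\ge c\,nd\log(1/\varepsilon)\qquad\text{or}\qquad Q\ge\varepsilon^{-cd}.$$

*(ii) If $n\ge C/\delta$ and $d\ge C\log^2n$, every algorithm that succeeds for the uniform distribution satisfies*
$$S\ge c\,\delta\,nd/\log n\qquad\text{or}\qquad Q\ge2^{cd/\log n}.$$

For fixed $\ell$, solver (b) matches the memory bound in (i) up to a constant factor. Solver (c) matches the query bound up to a constant in the exponent. Solver (a) shows that the condition $\ell>1$ cannot be weakened. Solver (d) shows that some polynomial relation between $\varepsilon$ and $1/n$ is necessary.

**Proof of Theorem 2.** Suppose that (16) holds and $k\ge M$. By Lemmas 3 and 4, a successful algorithm has
$$S>\tfrac18mk\log_2(1/r)\qquad\text{or}\qquad Q>r^{-k/20}.$$
In both parts, let $k$ be the largest even integer with $1+(M+2)k\le d$.

(i) Take $m=n-2$, so that there is one anchor. Set
$$r=\varepsilon^{1/(2C_0+28)},\qquad\bar p=\delta r^{14}/n .$$
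For large $C$, we have $r\le\min\{r_0,1/(4m^2)\}$. Thus $M=1$ and $k=\Theta(d)$. The first condition in (16) is immediate. The second holds for large $C$ because
$$\bar p\,\delta^3(r/2m)^{C_0}\ge\delta^4\sqrt\varepsilon\,(2n)^{-C_0-1}\ge\varepsilon .$$
Since $m\ge n/3$ and $\log(1/r)=\Theta(\log(1/\varepsilon))$, the claim follows.

(ii) Take $r=r_0$, $\bar p=1/n$, and $m=\lfloor\delta r_0^{14}n\rfloor-1$. Give each anchor probability $1/n$. For large $C$, we have $m=\Theta(\delta n)$, and both conditions in (16) hold. Moreover, $M=O(\log n)$, so $k=\Omega(d/\log n)$ and $k\ge M$. ∎

The hard value functions arise from MDPs of the kind considered in [1].

**Corollary 1 (One-Step MDPs).** *With adjusted constants, Theorem 2 holds for algorithms that observe $Q$ trajectories and their stochastic policy gradients, in each of the following settings.*

*(i) Each task has one state and two actions, and its policy satisfies (1) with $G=8$ and $L=72$. The policy is accessed by evaluating it and its derivatives at the queried parameter.*

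*(ii) Each task has one state and action space $\mathbb R^d$. All tasks share one fully known policy class, which satisfies (1) with $G=\sqrt L=O(d/\varepsilon)$. Only the rewards are unknown.*

**Proof of Corollary 1.** Take $H=1$, and let $J_i$ be the functions of Lemma 3. They satisfy $\|\nabla J_i\|\le2$ and $\|\nabla^2J_i\|\le2$.

(i) Give the actions rewards $1$ and $0$, and play the first with probability $J_i(\theta)\in[1/4,3/4]$. The value is $J_i$, and (1) holds with the stated constants. One query simulates a trajectory and its gradient.

(ii) Play the action $\theta+sX$, where $X$ has density proportional to $\exp(-\sqrt{1+\|X\|_2^2})$ and $s=\varepsilon/(2d+2)$. Then (1) holds with $G=1/s$ and $L=1/s^2$. Let $J_i$ be the reward function of task $i$.

The value $\mathbb E J_i(\theta+sX)$ satisfies Assumption 1. Integration by parts gives $\mathbb E\big[\|X\|_2^2/\sqrt{1+\|X\|_2^2}\big]=d$, so $\mathbb E\|X\|_2\le d+1$. The gradient of the value is therefore within $\varepsilon$ of $\nabla J_i$. Hence an $\varepsilon$-stationary point for these MDPs is $2\varepsilon$-stationary for the functions $J_i$. One query at $\theta+sX$, with $X$ taken from the random string, simulates a trajectory. Now apply the construction at accuracy $2\varepsilon$. ∎

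In setting (i) with $\gamma=1/2$, the bound $\hat L$ is an absolute constant, while $\lambda=1$. So even in terms of the explicit constant of [1], the condition $\lambda>\hat L$ can be relaxed by at most a constant factor if linear memory and efficiency are to be kept.

## V. Conclusions

We determined how far the linear memory of MEMRL extends. It extends to $\lambda=\ell$. For every smaller $\lambda$, and at polynomially small accuracy, an algorithm must in the worst case either hold as much information as a constant fraction of all personalized policies or make exponentially many queries.

Three questions remain open. For uniformly distributed tasks, our memory bounds differ by logarithmic factors and by the factor $\delta$. For very large task populations, Theorem 1(d) and Theorem 2 show that the required memory grows as a power of $1/\varepsilon$, but they do not determine the exponent. Finally, Definition 1 assigns one adapted policy to each task, as an iteration of MEMRL does. Our lower bound does not cover the weaker notion in which a task may mix several inner solutions.
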